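\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The effective sample size of an arbitrary phylogeny\\
for multiple sequence segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the segmentation of $n$ aligned sequences of length $m$ into
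independent blocks when the sequences have evolved along a known tree $T$,
by single-site substitutions with unknown positive rates. Nothing is assumed
about the shape of $T$ or its edge lengths. Place a unit Poisson process on
$T$, and let $e^{-\kappa_d(T)}$ be the probability that no lineage receives
$d$ points in its last unit of length. For fixed $m$ and nested trees $T_n$,
we prove that the points of independence can be estimated consistently for
almost all rates if and only if $\kappa_2(T_n)\to\infty$. For blocks of
bounded length, rates bounded above and below, and a small fixed separation
of order $d$, the minimax probability of error on every tree lies between
$1-\exp(-cme^{-C\kappa_d(T)})$ and $2me^{-c\kappa_d(T)}$. The threshold for
exact recovery is therefore $\kappa_d(T)\asymp\log m$. We also express
$\kappa_d(T)$, up to constant factors, as an explicit integral over the tree.
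\end{abstract}

\section{Introduction}

An alignment of DNA or protein sequences usually has too many columns to be
modelled jointly, and one way to reduce its dimension is to cut it into
independent blocks. Castro and Leonardi \cite{CL} call a position between two
columns a \emph{point of independence} if the parts of the random sequence on
its two sides are independent. They prove that a penalized likelihood
criterion eventually finds all these points when the rows are independent and
their number grows. The rows of a real alignment, such as the 21 Ebola virus
sequences analysed in \cite{CL}, have common ancestors. Pooling two clades can
create dependence between blocks that evolve independently, and many rows may
record only a few mutations. This raises the question of which collections of
related sequences contain enough information to be segmented.

We answer it for every tree, assuming that the tree is known and that the
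sequences evolve along it by a Markov chain that changes one site at a time.
The role of the sample size is played by a number $\kappa_2(T)$ which satisfies
\begin{equation}\label{intro}
\kappa_2(T)\;\asymp\;\int_\Gamma
\min\{1,\ \text{length of the subtree below }p\}\,dp\,.
\end{equation}
Here $\Gamma$ is the part of the tree lying at most one unit above some leaf.
Along nested trees, consistent segmentation for almost all substitution rates
is possible exactly when this number diverges (Theorem~\ref{dich}). For bounded
blocks and rates, and under a separation condition, it is the minimax error
exponent up to constants that depend neither on the tree nor on the length of
the sequences (Theorem~\ref{main}). Dependence that may appear only after $d$
substitutions is governed in the same way by a smaller number $\kappa_d(T)$.

The reason for the lower bound is simple. One mutation reveals only the rates
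out of the ancestral sequence, and a model with independent sites can always
reproduce those. A second mutation on the same lineage is needed. The main
work is to show that this is the only obstruction, although only the leaves
are observed and the edge lengths may span arbitrarily many scales. Our
estimator selects groups of leaves by looking at the tree alone, and after this
selection it takes $O(mn)$ operations. Its constants are not explicit, so it
should be read as a proof of what is attainable and not as a practical method.

To our knowledge no necessary and sufficient condition on the tree was known,
even for two binary sites. That case is the setting of Pagel's test of
correlated evolution \cite{Pagel}. Maddison and FitzJohn \cite{MF} pointed out
that a large tree may provide no replication for this test, and Gardner and
Organ \cite{GO} argued that one should count changes of state and not taxa.
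By \eqref{intro}, what has to be counted is nested changes. The closest
rigorous work gives sufficient conditions. Chakrabarty, Kannan and Tian
\cite{CKT} detect dependence between two characters, in a different model,
when the transition matrices of all edges are uniform strict contractions.
Ho, Dinh, Matsen and Suchard \cite{HDMS} estimate the rate of one symmetric
binary trait when the edges are not too short and there are linearly many
disjoint paths of moderate length between leaves. Exact conditions are known
for the different problem of reconstructing the root state on trees of bounded
height \cite{FR,HD}, and effective sample sizes have been proposed mainly for
Gaussian traits \cite{Ane,Bar}. The approach of \cite{CL} has been extended to
rows that form a time series \cite{LLRSS}. We borrow the idea of comparing
leaves joined by disjoint paths from \cite{Fel,Mad}; it is also used in
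\cite{HDMS}. Lemma~\ref{star} is close in spirit to the well-spread subtrees
of \cite{FR}.

Section~\ref{secdefs} contains the definitions and the main results, and
Section~\ref{secalg} describes the estimator. The proofs are in
Section~\ref{secproofs}. Section~\ref{secmodels} verifies the separation
condition for some standard models, and Section~\ref{sectrees} evaluates
$\kappa_d$ on some genealogies.

\section{Evolutionary model and effective sample size}\label{secdefs}

Let $A$ be an alphabet with $q\ge2$ letters, let $m\geq2$, and put
$J=\{\frac32,\frac52,\dots,m-\frac12\}$. A set $U\subset J$ cuts
$\{1,\dots,m\}$ into intervals, its \emph{blocks}. A \emph{model} consists of
a set $U$ and of rates $r_i(x,\sigma)>0$, for $x\in A^m$ and $\sigma\ne x_i$,
that depend on $x$ only through the block containing $i$. It defines a Markov
chain on $A^m$ in which site $i$ of the current sequence $x$ changes to
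$\sigma$ at rate $r_i(x,\sigma)$. Reversibility is not assumed. Let $K_t$ be
the transition kernel and $\pi$ the stationary law, and put
$K_\infty(z,\cdot)=\pi$. We want to estimate the set $U^*\supset U$ of all
points of independence of $\pi$. The words \emph{almost every model} refer to
Lebesgue measure on the rates, separately for each $U$.

Let $T$ be a finite rooted tree with positive edge lengths and $n$ leaves,
drawn with the root on top. We regard its edges as segments, write $\ell$ for
length, and denote by $T_p$ the subtree below a point $p$. The \emph{lineage}
of $p$ is the path from $p$ to the root, and its length is the \emph{depth} of
$p$. The sequence at the root is drawn from $\pi$ and evolves down the edges,
independently on different branches. Let $X(p)$ be the sequence at $p$. We
observe $T$ and the sequences $X(e)$ at the leaves $e$, each of which has law
$\pi$. Independent rows, as in \cite{CL}, are the limit of a star whose edge
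lengths tend to infinity.

\begin{definition}
For a leaf $e$, let $\gamma_e$ be the part of its lineage within distance $1$
of $e$, and let $\Gamma=\bigcup_e\gamma_e$. Let $\Pi$ be a Poisson process of
rate $1$ on $T$. The \emph{effective sample size of order $d$} is
\[
\kappa_d(T)=-\log\P\bigl(\text{every }\gamma_e
\text{ contains fewer than $d$ points of }\Pi\bigr).
\]
\end{definition}

Thus $\kappa_1(T)=\ell(\Gamma)$ and $\kappa_1\ge\kappa_2\ge\cdots$. These
numbers can be read off the tree.

\begin{theorem}\label{formula}
Let $g_0=1$ and $g_k(p)=\min\{1,\int_{T_p}g_{k-1}\}$. For every $d\geq1$ and
every tree,
\[
\kappa_d(T)\asymp\int_\Gamma g_{d-1}\,,
\]
with constants that depend only on $d$.
\end{theorem}

Our first statistical result determines on which trees the consistency theorem
of \cite{CL} has a counterpart. Trees $T_1\subset T_2\subset\cdots$ are
\emph{nested} if they have the same root and each is obtained from the previous
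one by adding a leaf.

\begin{theorem}\label{dich}
Fix $q$, $m$ and a nested sequence of trees $T_n$.
\begin{itemize}
\item[(a)] If $\kappa_2(T_n)\to\infty$, there is an estimator $\hat U_n$ such
that, for almost every model, $\hat U_n=U^*$ eventually almost surely.
\item[(b)] If $\kappa_2(T_n)$ is bounded, an estimator that converges in
probability to $U^*$ for almost every model with $U=J$ fails to do so for
almost every model with $U\ne J$.
\end{itemize}
\end{theorem}

The condition in (a) says that, with probability one, some $\gamma_e$ receives
two points of $\Pi$.

For finite samples we need to measure the dependence across a position
$u\in J$. Fix an integer $d\ge2$. For a law $\nu$ on sequences, let $\nu^-$
and $\nu^+$ be its marginals to the left and to the right of $u$. Define
\begin{equation}\label{Dt}
\Delta_t(u,z)=\frac{\|\nu-\nu^-\otimes\nu^+\|_1}{\min(t,1)^d}\,,
\qquad\nu=K_t(z,\cdot),\quad0<t\le\infty\,.
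\end{equation}
Let $|y-z|$ be the Hamming distance and let
$\omega(z,y)=\lim_{t\to0}t^{-|y-z|}K_t(z,y)$. This is the product of the rates
along a shortest path from $z$ to $y$, averaged over the orders in which the
sites can be changed. Let $y^-$ agree with $y$ to the left of $u$ and with $z$
to the right, and define $y^+$ symmetrically. Put
\begin{equation}\label{D0}
\Delta_0(u,z)=\max_{|y-z|\le d}\,
\Bigl|\frac{\omega(z,y)}{\omega(z,y^-)\,\omega(z,y^+)}-1\Bigr|\,.
\end{equation}
Let $\cM=\cM(d,L,b,\epsilon)$ be the class of models whose blocks have at most
$L$ sites, whose rates lie in $[1/b,b]$, and which satisfy
\begin{itemize}
\item[\bf(A1)] $\Delta_t(u,z)\ge\epsilon$ for all $u\in J\setminus U$,
$z\in A^m$ and $t\in[0,\infty]$.
\end{itemize}
Taking $t=\infty$ shows that $U^*=U$ in this class.

\begin{remark}
On a star with edges of length $t$ and root sequence $z$, the rows are an
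independent sample from $K_t(z,\cdot)$. If $\Delta_t(u,z)=0$, then $u$ is a
point of independence for that sample. So (A1) asks that the problem of
\cite{CL} be well separated on stars, and it does not involve $T$. The value
$d=2$ corresponds to pairwise interactions. Larger values allow dependence that
shows only after $d$ substitutions.
\end{remark}

\begin{theorem}\label{main}
Let $2\le d\le L$ and $b>1$. There is $\epsilon_0=\epsilon_0(q,d,b)>0$ with the
following property. For $0<\epsilon\le\epsilon_0$ there are $c,C>0$, depending
only on $q,d,L,b,\epsilon$, such that for every $m\ge d$ and every tree $T$,
\[
1-\exp\bigl(-c\,m\,e^{-C\kappa_d(T)}\bigr)\;\le\;
\inf_{\hat U}\,\sup_{\cM}\,\P(\hat U\ne U^*)\;\le\;2m\,e^{-c\kappa_d(T)}.
\]
The upper bound holds for every $\epsilon>0$ and every root sequence.
\end{theorem}

In particular, as $m\to\infty$ the minimax error tends to $0$ if $\kappa_d(T)$
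exceeds a large multiple of $\log m$, and to $1$ if $\kappa_d(T)$ is below a
small multiple of $\log m$. The three theorems are proved in
Section~\ref{secproofs}.

\section{Construction of the estimator}\label{secalg}

Fix $d$, $L$ and $b$. In this section, and in the proofs of the upper bounds,
we make $T$ binary by inserting edges of length zero. For a set $S$ of leaves,
$T[S]$ is the subtree spanned by $S$, rooted at their most recent common
ancestor. We define $\kappa_d(S)$ like $\kappa_d(T)$, using only the paths
$\gamma_e\subset T$ with $e\in S$. The decision at $u$ uses only the columns
in the window $H=\{i:|i-u|<L\}$.

\subsection{Stars and forks}

We use two kinds of statistics. A \emph{star statistic} is specified by a set
$S$ of leaves and a time $t\in(0,\infty]$. It is the value $\hat\Delta(u)$ of
\eqref{Dt} when $\nu$ is the empirical law of the words $X_H(e)$, $e\in S$.

The second kind is meant for trees of small height. A \emph{fork} $f$ is the
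path between two leaves. Its highest vertex, the \emph{apex}, divides it into
two arms. Let $\ell_f$ be the length of the longer arm, with ties broken
arbitrarily. Let $X_f$ and $X_f'$ be the words on $H$ observed at the ends of
the longer and of the shorter arm. Suppose that for each $k\le d$ we are given
a family $\cC_k$ of edge-disjoint forks and an integer $j=j_k\in\{1,\dots,k\}$.
Put
\[
N_k(w,y)=\sum_{f\in\cC_k}\1\{X'_f=w,\;X_f=y\}\,,\qquad
V_k(w)=\sum_{f\in\cC_k}\ell_f^{\,j}\,\1\{X'_f=w\}\,.
\]
Set $\hat\omega(z,z)=1$. For words $z,y\in A^H$ at distance $k$, define
recursively
\begin{equation}\label{rec}
\hat\omega(z,y)=\binom kj^{-1}\sum_w\hat\omega(z,w)\,\frac{N_k(w,y)}{V_k(w)}\,,
\end{equation}
where $w$ runs over the words obtained from $z$ by making $k-j$ of the $k$
changes. The \emph{fork statistic} $\hat\Delta(u)$ is \eqref{D0} computed on
$A^H$, with $\hat\omega$ in place of $\omega$ and with the word at one chosen
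leaf in place of $z$. A ratio with denominator zero is set to zero.

One of the two statistics works on any tree with a large effective sample size.

\begin{theorem}\label{local}
For every $\alpha>0$ there is $M=M(q,d,L,b,\alpha)\geq1$ with the following
property. On every tree with $\kappa_d(T)\ge M$ one can choose a vertex $v$, a
time $t\in[0,\infty]$, and a star or fork statistic such that
\[
\P\bigl(|\hat\Delta(u)-\Delta_t(u,X(v))|>\alpha\bigr)\le\alpha\,.
\]
The same choice works for every $u$, every root sequence, and every model with
blocks of at most $L$ sites and rates in $[1/b,b]$.
\end{theorem}

\subsection{Voting algorithm}

To make the error exponentially small we divide the leaves into groups of
bounded effective size and let the groups vote. Take $M$ from
Theorem~\ref{local} with $\alpha=\min(1/16,\epsilon/3)$. The algorithm is given
in Figure~\ref{alg}. Steps 1 and 2 do not use the alignment. Step 3 takes
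$O(mn)$ arithmetic operations, because the groups are disjoint and the windows
have bounded size.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{13.5cm}
\medskip
\textbf{Voting algorithm}
\begin{enumerate}
\item Find a lowest vertex such that the set $S$ of remaining leaves below it
has $\kappa_d(S)\ge M+1$. Record $S$ as a group and remove its leaves. Repeat
while possible, obtaining $S_1,\dots,S_G$.
\item On each tree $T[S_g]$ choose a statistic $\hat\Delta_g$ as in
Theorem~\ref{local}.
\item Return the set $\hat U$ of all $u\in J$ such that
$\hat\Delta_g(u)\le\epsilon/2$ for more than half of the groups.
\end{enumerate}
\smallskip
\end{minipage}}
\caption{The estimator that attains the upper bound of Theorem~\ref{main}.}
\label{alg}
\end{figure}

\section{Proofs}\label{secproofs}

Unless stated otherwise, blocks have at most $L$ sites and rates lie in
$[1/b,b]$. In the lemmas, the constants $c,C$ and those in $O(\cdot)$ depend
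only on $q,d,L,b$.

Fix $u$. The union $\bar H$ of the blocks that meet $H$ has at most $4L$ sites
and evolves autonomously. We construct its evolution from a Poisson process of
\emph{marks} on $T$ with rate $\Lambda=4Lqb$. Each mark independently receives
a uniform slot among $4L$, a uniform letter $\sigma$, and a uniform label in
$[0,1]$. Each site of $\bar H$ owns one slot. A mark in the slot of site $i$
changes that site to $\sigma$ if the current sequence $x$ has $x_i\ne\sigma$
and the label is at most $r_i(x,\sigma)/b$. The other marks do nothing.

Suppose that $x$ and $y$ differ at $k$ sites, all in a set $H'\subset H$. To
reach $y_{H'}$ from $x$ takes at least $k$ marks, and if there are exactly $k$
they must make these changes in some order. Hence the chain started at $x$
satisfies
\begin{equation}\label{small}
\P_x\bigl(X_{H'}(t)=y_{H'}\bigr)=\omega(x,y)\,t^k+O(t^{k+1}),\qquad t\le1\,.
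\end{equation}

\begin{lemma}\label{delta}
If $u\in U$, then $\Delta_t(u,z)=0$. If $u$ lies inside a block $I$, then
\eqref{Dt} is unchanged when $\nu$ is replaced by its marginal on a set of
sites containing $I$, and \eqref{D0} is unchanged when $y$ may differ from $z$
only in such a set. Finally, if $t_s\to t$ in $[0,\infty]$ and
$\Delta_t(u,z)>0$, then $\liminf_s\Delta_{t_s}(u,z)>0$.
\end{lemma}

\begin{proof}
The first two claims hold because $K_t$ and $\omega$ are products over the
blocks. For $t>0$ the last claim follows from continuity. For $t=0$, take
$y$ attaining \eqref{D0} and differing from $z$ only in $I$, and let
$k=|y-z|\le d$. By \eqref{small}, at a small time $t'$ the entry at $y_I$ of
$\nu-\nu^-\otimes\nu^+$, computed on $I$, is
\[
\bigl(\omega(z,y)-\omega(z,y^-)\omega(z,y^+)\bigr)\,t'^{\,k}+O(t'^{\,k+1})\,.
\]
The leading coefficient is not zero.
\end{proof}

For a random variable $Y\in[0,\infty]$ write $\psi(Y)=-\log\E e^{-Y}$. When $Y$
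is a function of a Poisson process, a subscript on $\psi$ indicates the rate.
Without a subscript the rate is $\Lambda$.

\begin{lemma}\label{poisson}
\begin{itemize}
\item[(a)] If $Y$ and $Y'$ are increasing functions of a Poisson process, then
$\psi(Y+Y')\le\psi(Y)+\psi(Y')$, at any rate.
\item[(b)] Let $Y=\sum_fy_f\1\{\Pi(B_f)\ge a\}$ be a finite sum with fixed sets
$B_f$ and weights $y_f\in[0,\infty]$. For $\lambda<\Lambda$ we have
$\psi_\Lambda(Y)\le\binom ra\psi_\lambda(Y)$, where
$r=\lceil a\Lambda/\lambda\rceil$.
\item[(c)] The function $S\mapsto\kappa_d(S)$ is increasing and subadditive.
It is at most $1$ on a single leaf, and $\kappa_d(T[S])\ge\kappa_d(S)-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the Harris--FKG inequality, which says that bounded
decreasing functions of a Poisson process are positively correlated
\cite[Theorem~20.4]{LP}.

For (b) we may assume $a\geq1$. Write the process of rate $\Lambda$ as a union
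of $r$ independent processes of rate $\Lambda/r$. If $B_f$ contains $a$ points,
it does so in the union of some $a$ of these processes. So $Y$ is at most the
sum of its values on the $\binom ra$ such unions. Each union has rate at most
$\lambda$, and (a) applies.

With infinite weights and $B_e=\gamma_e$, the number $\kappa_d(S)$ is of the
form $\psi_1(Y)$, so it is increasing and subadditive. The other two claims
hold because a path of length at most $1$ is empty with probability at least
$e^{-1}$. Apply this to $\gamma_e$, and to the unit of length above the root of
$T[S]$.
\end{proof}

We first show that many separated leaves always contain an approximate star.

\begin{lemma}\label{star}
For all $\eta,\alpha>0$ there is $N$ with the following property. Given $N$
leaves of any tree at pairwise distances greater than $\eta$, there are a
subset $S$ of them, a vertex $v$ and a time $t\in[\eta/4,\infty]$ such that the
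empirical law $\hat\nu$ of $(X_H(e))_{e\in S}$ satisfies
\[
\E\bigl(\hat\nu(y)-\nu(y)\bigr)^2\le\alpha\,,\qquad y\in A^H,
\]
where $\nu$ is the marginal of $K_t(X(v),\cdot)$ on $H$. The choice depends
only on the tree and the given leaves.
\end{lemma}

\begin{proof}
Let $R$ be a large integer, let $D$ be large, and let $\delta\le\eta/4$ be
small. We find $R$ leaves for which every cross term
$\E[(\1\{X_H(e)=y\}-\nu(y))(\1\{X_H(e')=y\}-\nu(y))]$, $e\neq e'$, is
$O(e^{-cD}+\delta)$. The mean square error is then at most
$1/R+O(e^{-cD}+\delta)$.

Suppose that $R$ of the leaves are at pairwise distances greater than $D$, and
take $t=\infty$. On $\bar H$ all entries of $K_1$ are at least $c$, so the chain
converges exponentially fast, uniformly over the models. Of any two of these
leaves, one is farther than $D/2$ from their common ancestor. Conditioning on
that ancestor and on the other leaf gives the bound $O(e^{-cD})$.

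Otherwise at least $N/R$ of the leaves are within distance $D$ of one of them.
They span a subtree of height at most $2D$, in which we now measure depth. Put
$G=\lceil2D/\delta\rceil+1$. At least $N/(RG)$ of them have depths in one
interval $[D_0,D_0+\delta]$. The common ancestor of two of these has depth at
most $D_0+\delta-\eta/2\le D_0-\eta/4$.

For $0\le r\le G$, call two of these leaves $r$-equivalent if they are equal or
their common ancestor has depth at least $r\delta$. There is one class for
$r=0$, and the classes are singletons for $r=G$. If $N/(RG)>R^G$, some class
splits into at least $R$ classes at the next level. Let $S$ contain one leaf
from each of $R$ of them. Let $v$ be the root of $T[S]$ and let
$t=D_0-\mathrm{depth}(v)\ge\eta/4$. The distances from $v$ to $S$ lie in
$[t,t+\delta]$, and two lineages share a length of at most $\delta$ below $v$.
So, given $X(v)$, the words at two leaves can be coupled with two independent
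draws from $\nu$, with failure probability $O(\delta)$.
\end{proof}

We turn to trees of small height. The difficulty is that the word $X'_f$ on the
shorter arm need not be the word at the apex. For a badly chosen family, most
forks with $X'_f=w$ acquire $w$ on the arm itself. The next lemma selects a
family for which this does not happen.

Let $s_f$ be the number of marks on the lineage of the apex of $f$. For a
family $\cC$ of edge-disjoint forks put
\[
Y_{a,j}(\cC)=\sum_{f\in\cC}\ell_f^{\,j}\,\1\{s_f\ge a\}\,,\qquad
Y'_{a,j}=\sum_{r=1}^aY_{a-r,j+r}\,,
\]
and $Z_{a,j}=Y_{a+1,j}+Y_{a,j+1}+Y'_{a,j}$. The forks of $\cC$ have distinct
apexes. We order them as a depth-first search from the root first meets these
apexes. Let $\cG_f$ be generated by the marks, with their labels, on the forks
before $f$ and on the lineages of the apexes up to and including that of $f$.
None of these paths uses an edge of $f$. Therefore the marks on $f$ are
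independent of $\cG_f$, while $s_f$ and the word on $\bar H$ at the apex are
$\cG_f$-measurable for a given root sequence.

\begin{lemma}\label{select}
Let $1\le k\le d$, $R\geq1$ and $\eta>0$. There are $h\in(0,1]$ and $M$ such
that every tree of height at most $h$ with $\kappa_k\ge M$ admits a family
$\cC$ of edge-disjoint forks, and integers $a\ge0$, $j\ge1$ with $a+j=k$, for
which
\[
\psi(Y_{a,j}(\cC))\ge R\qquad\text{and}\qquad\P(Z_{a,j}(\cC)>1)\le\eta\,.
\]
\end{lemma}

\begin{proof}
If not, there is a sequence of trees with heights $h\to0$ and
$\kappa_k\to\infty$, none of which admits such a family. All limits below are
along this sequence.

\emph{Step 1: covering the tree.} Colour the edges with three colours so that
adjacent edges differ. Every internal vertex other than the root sees all three
colours. Hence the edges coloured $1$ or $2$ form disjoint paths that end at
leaves or at the root. All are forks, except possibly one of length at most
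$h$. The same holds for the colours $1$ and $3$. We obtain two families
$\cC^1,\cC^2$ of edge-disjoint forks that together cover the tree except for a
set of length at most $2h$.

\emph{Step 2: one of the sums is large.} Let $\Xi$ be the number of marks that
have at least $k-1$ marks above them. Keep each mark with probability
$1/\Lambda$. The kept marks form a Poisson process of rate $1$, and if these
$\Xi$ marks are all discarded then no lineage keeps $k$ marks. Thus
$\E(1-1/\Lambda)^\Xi\le e^{-\kappa_k}$, and $\Xi\to\infty$ in probability.

Let $\Xi_f$ be the contribution of a fork $f$, and let $j=\max(1,k-s_f)$. An
arm with $P$ marks contributes $(P-j+1)_+\le\binom Pj$. Therefore
\[
\E(\Xi_f\mid\cG_f)\le C\sum_{j=1}^k\ell_f^{\,j}\,\1\{s_f\ge k-j\}\,.
\]
Put $Y=\sum_{j=1}^k(Y_{k-j,j}(\cC^1)+Y_{k-j,j}(\cC^2))$. In each family, stop
summing just before the cumulative sum of these $\cG_f$-measurable bounds
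exceeds $CK$. On $\{Y\le K\}$ no term is lost, so
$\E(\Xi\,\1\{Y\le K\})\le2CK+2\Lambda h$. Since $\Xi\to\infty$ in probability,
$\P(Y\le K)\to0$ for every $K$, and hence $\psi(Y)\to\infty$.

By Lemma~\ref{poisson}(a), one of the $2k$ terms of $Y$ has unbounded $\psi$,
say a term of $\cC^1$. Pass to a subsequence along which each
$\psi(Y_{k-j,j}(\cC^1))$ is bounded or tends to infinity. Let $j$ be the
\emph{largest} index for which it tends to infinity, and let $a=k-j$. Then, for
some finite $K$,
\[
\psi(Y_{a,j}(\cC^1))\to\infty\,,\qquad\psi(Y'_{a,j}(\cC^1))\le K\,.
\]

\emph{Step 3: making $Y'_{a,j}$ small.} Fix an integer $G$. Adding a fork
increases $\psi(Y_{a,j})$ by at most $1$. By subadditivity we can eventually
cut from $\cC^1$ a number $G$ of groups of consecutive forks, each with
\begin{equation}\label{group}
R\le\psi(Y_{a,j})\le R+1\,.
\end{equation}
The apexes below a given edge are consecutive in our order. So an edge that
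lies above apexes of two groups lies above the last apex of some group. Let $E$
be the event that the lineages of these $G$ last apexes carry no mark. Then
$\P(E)\ge e^{-\Lambda Gh}$, and given $E$ the variables $Y'_{a,j}$ of the groups
are independent. Conditioning on $E$ only deletes marks, so the product over
the groups of $\E(e^{-Y'_{a,j}}\mid E)$ is at least $e^{-K}$. Hence some group
$\cC$ satisfies
\begin{equation}\label{bad1}
\psi(Y'_{a,j}(\cC))\le K/G+\Lambda Gh\,.
\end{equation}

\emph{Step 4: the other two terms.} All sums now refer to $\cC$. For a point
$p$, let $Y^p$ be the sum of $\ell_f^{\,j}$ over the forks whose apex is below
$p$, with at least $a$ marks strictly between $p$ and the apex. Considering the
highest mark of a lineage gives $Y_{a+1,j}\le\sum_{\text{marks }p}Y^p$. The
function $1-e^{-y}$ is subadditive, and $Y^p$ depends only on the marks
strictly below $p$. The Mecke formula \cite[Theorem~4.1]{LP} therefore gives
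\[
\E(1-e^{-Y_{a+1,j}})\le\Lambda\int_T\E(1-e^{-Y^p})\,dp
\le\Lambda\int_T\psi(Y^p)\,dp\,.
\]
Fix a depth at which there is no vertex. For the points $p$ of that depth, the
variables $Y^p$ are independent and their sum is at most $Y_{a,j}$. So
$\sum_p\psi(Y^p)\le R+1$ by \eqref{group}. Integrating over the depth,
\begin{equation}\label{bad2}
\E(1-e^{-Y_{a+1,j}})\le\Lambda h(R+1)\,.
\end{equation}
If $a\ge1$, then $Y_{a,j+1}\le Y_{a-1,j+1}\le Y'_{a,j}$. If $a=0$, then
$Y_{0,j}$ is not random and $Y_{0,j+1}\le hY_{0,j}\le h(R+1)$. Together with
\eqref{bad1} and \eqref{bad2}, this gives $\P(Z_{a,j}>1)\le\eta$ when $G$ is
large and then $h$ is small. In view of \eqref{group}, this is a contradiction.
\end{proof}

\begin{lemma}\label{fork}
For every $\alpha>0$ there are $h\in(0,1]$ and $M$ such that, on every tree of
height at most $h$ with $\kappa_d\ge M$, the families $\cC_k$ and the integers
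$j_k$ can be chosen so that
\[
\P\bigl(|\hat\omega(z_H,y_H)-\omega(z,y)|>\alpha\bigr)\le\alpha\,.
\]
Here $z$ is the root sequence, and $y$ is any sequence that differs from $z$ at
no more than $d$ sites, all in $H$. The choice depends only on the tree.
\end{lemma}

\begin{proof}
The numbers $\omega(z,y)$ lie in $[b^{-d},b^d]$ and satisfy \eqref{rec} with
$\omega(w,y)$ in place of $N_k(w,y)/V_k(w)$. So it suffices to make each of
these ratios arbitrarily close to $\omega(w,y)$ with probability arbitrarily
close to one.

Fix $k\le d$. Since $\kappa_k\ge\kappa_d$, we may take $\cC_k$, $a$ and $j$
from Lemma~\ref{select}, with $R$ and $\eta$ to be chosen. Let $|y-z|=k$, and
let $w$ be obtained from $z$ by making $a$ of the changes. Call $f$ \emph{good}
if $s_f=a$ and the word on $\bar H$ at its apex is $w_{\bar H}$. Let
$Y^\circ=\sum_{f\text{ good}}\ell_f^{\,j}$.

We first show that $Y^\circ$ is large. List the sites $i_1,\dots,i_a$ at which
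$w$ differs from $z$. Say that a mark has type $r$ if it has the slot of $i_r$,
the letter $w_{i_r}$ and a label at most $b^{-2}$. The types form independent
Poisson processes of rate $1/b$, and such a mark always sets its site to its
letter. Run down the tree a counter that starts at $0$ and moves from $r-1$ to
$r$ at marks of type $r$. As a process indexed by the tree, it has the same law
as the number of points above the current point in a Poisson process of rate
$1/b$, capped at $a$. Let $\tilde Y$ be the sum of $\ell_f^{\,j}$ over the forks
whose apex has counter $a$. Lemma~\ref{poisson}(b) gives
$\E e^{-\tilde Y}\le e^{-cR}$. A fork counted in $\tilde Y$ is good or has
$s_f\ge a+1$, so $Y^\circ\ge\tilde Y-Z_{a,j}$. Thus
\begin{equation}\label{event}
\P\bigl(Z_{a,j}\le1,\ Y^\circ\ge cR/2-1\bigr)\ge1-\eta-e^{-cR/2}.
\end{equation}

Let $\bar N$ and $\bar V$ be the sums obtained from $N_k(w_H,y_H)$ and
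$V_k(w_H)$ by replacing the term of each $f$ by its conditional expectation
given $\cG_f$. There are three cases.
\begin{itemize}
\item If $f$ is good, then by \eqref{small} it contributes
$(1+O(h))\,\omega(w,y)\,\ell_f^{\,j}$ to $\bar N$ and $(1+O(h))\,\ell_f^{\,j}$
to $\bar V$.
\item If $s_f\ge a+1$, both contributions are $O(\ell_f^{\,j})$. For $\bar N$
this holds because two leaves that differ at $j$ sites need $j$ marks on the
fork.
\item Suppose that $s_f\le a$ and $f$ is not good. Then $X'_f=w_H$ requires at
least $r=\max(1,a-s_f)$ marks on the shorter arm. Indeed $a$ marks are needed
in all, and if the $a$ marks above the apex produced $w_H$ they would change
nothing else, so $f$ would be good. Also, $X_f=y_H$ requires at least $j$ marks
on the longer arm. Both contributions are therefore $O(\ell_f^{\,j+r})$.
\end{itemize}
Summing over $f$,
\begin{equation}\label{comp}
\begin{aligned}
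\bar N&=(1+O(h))\,\omega(w,y)\,Y^\circ+O(Z_{a,j})\,,\\
\bar V&=(1+O(h))\,Y^\circ+O(Z_{a,j})\,.
\end{aligned}
\end{equation}

A variable $\xi\in[0,1]$ with mean $\mu$ satisfies
$\E e^{\pm\delta(\xi-\mu)}\le e^{\delta^2\mu}$ for $0<\delta\le1$. Applying this
conditionally, fork by fork, gives
$\E\exp(\pm\delta(N_k-\bar N)-\delta^2\bar N)\le1$. By Markov's inequality,
\begin{equation}\label{conc}
\P\bigl(|N_k-\bar N|>\delta\bar N+K\bigr)\le2e^{-\delta K},
\end{equation}
and the same holds for $V_k$. By \eqref{event}--\eqref{conc}, outside an event
of probability at most $\eta+e^{-cR/2}+4e^{-\delta K}$, both
$N_k/(\omega(w,y)Y^\circ)$ and $V_k/Y^\circ$ equal $1+O(h+\delta+(K+1)/R)$.
Choose $\delta$ and $\eta$ small, then $K$ large, then $R$ large. Finally take
$h$ and $M$ from Lemma~\ref{select}, decreasing $h$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
On a tree of height at most $h$, the word on $H$ at a given leaf differs from
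the word at the root with probability at most $\Lambda h$. The expression
\eqref{D0} is a Lipschitz function of a bounded number of values of $\omega$
near $[b^{-d},b^d]$. By Lemmas~\ref{delta} and~\ref{fork}, there are $h\le1$ and
$M_1\geq1$ such that the theorem holds for trees of height at most $h$ with
$\kappa_d\ge M_1$, using a fork statistic, $t=0$, and the root as $v$.

Now apply Lemma~\ref{star} with $\eta=h/2$. For $t\ge h/8$, the expression
\eqref{Dt} is a Lipschitz function of $\nu$ with constant $3(8/h)^d$. So, by
Lemma~\ref{delta} and Chebyshev's inequality, there is $N$ such that the
theorem holds, with a star statistic, for trees that have $N$ leaves at
pairwise distances greater than $h/2$.

Take $M=N(M_1+1)$. If there are no such $N$ leaves, then fewer than $N$ balls
of radius $h/2$ centred at leaves cover all the leaves. By
Lemma~\ref{poisson}(c), the set $S$ of leaves in one of them has
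$\kappa_d(T[S])\ge M_1$. The tree $T[S]$ has height at most $h$, and we apply
the first paragraph to it, conditionally on its root sequence.
\end{proof}

For the remaining results we decompose the original tree. Among the leaves of
depth at least $1$, choose a maximal set whose paths $\gamma_e$ are pairwise
disjoint, and let $N\ge0$ be its size. Let $W$ be the union of the root and the
lineages of these leaves. Its \emph{nodes} are its root, leaves and branching
points. They divide $W$ into at most $2N$ segments. Let $W'$ be the set of
points of $W$ within distance $2$ of a node, so that $\ell(W')\le8N$. Let $F$ be
the forest of branches that hang from $W$, each rooted at its point of
attachment, and let $\kappa_d(F)$ be the sum of $\kappa_d$ over its trees.

\begin{lemma}\label{skeleton}
Every tree of $F$ has height at most $1$ and hangs from a point of $W'$, and
$F\subset\Gamma\subset F\cup W'$. Moreover
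$\kappa_d(T)\asymp N+\kappa_d(F)$, with constants depending only on $d$.
\end{lemma}

\begin{proof}
Let $e$ be a leaf that was not chosen, and let $p$ be the first point of $W$ on
the way up from $e$. We claim that $p\in\gamma_e$ and that $p$ is within
distance $1$ of a node. This is clear if $e$ has depth less than $1$. Otherwise
$\gamma_e$ meets $\gamma_{e'}$ for a chosen leaf $e'$, and their common
ancestor $v$ lies in both paths. The point $p$ lies between $e$ and $v$. If
$p=v$, it is within distance $1$ of $e'$. If not, $v$ is a branching point of
$W$. This proves the claim and the first sentence.

The lineages within $F$ are contained in the paths $\gamma_e$, so
$\kappa_d(T)\ge\kappa_d(F)$. The $N$ disjoint paths of length $1$ give
$\kappa_d(T)\ge cN$. Requiring $W'$ to be empty gives
$\kappa_d(T)\le8N+\kappa_d(F)$.
\end{proof}

\begin{lemma}\label{overlap}
Consider two models on the same set of at most $L$ sites. Suppose that, for
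some $z$, their rates $r_i(x,\sigma)$ agree whenever $|x-z|\le d-2$. On every
tree, the two laws $P$ and $P'$ of the alignment satisfy
\[
\sum_{\mathbf x}\min\{P(\mathbf x),P'(\mathbf x)\}\ge c\,e^{-C\kappa_d(T)}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the event that the sequence equals $z$ throughout $W'$. We have
$K_t(z,z)\ge c$ for all $t\in[0,\infty]$. For $t\le1$ this holds because the
chain may stay at $z$, and for $t\ge1$ because all entries of $K_1$ are at
least $c$. The set $W'$ meets each segment of $W$ in two end portions of length
at most $2$. By the Markov property, $E$ has probability at least $ce^{-CN}$
under each model.

Given $E$, the chosen leaves show $z$, and the trees of $F$ evolve independently
from $z$. Drive both models on $F$ by the same marks. If no lineage within $F$
has $d$ marks, every mark acts on a sequence within distance $d-2$ of $z$, and
the two alignments coincide. By Lemma~\ref{poisson}(b) this has probability at
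least $e^{-C\kappa_d(F)}$. Lemma~\ref{skeleton} completes the proof.
\end{proof}

\begin{lemma}\label{example}
For $d\ge2$ and $b>1$ there is a model on $d$ sites, with $U=\emptyset$ and
rates in $[1/b,b]$, that satisfies {\rm(A1)} with some $\epsilon_0>0$, and whose
rates equal $1$ at all sequences within distance $d-2$ of some sequence.
\end{lemma}

\begin{proof}
Let $0$ and $1$ be two letters. Put $\beta_1=1-1/b$ and
$\beta_\sigma=-\beta_1/(q-1)$ for $\sigma\ne1$. Let all rates be $1$, except
that $r_d(x,\sigma)=1+\beta_\sigma$ when $x_1=\dots=x_{d-1}=1$. The rates lie in
$[1/b,b]$, and they equal $1$ within distance $d-2$ of $(0,\dots,0)$. By
Lemma~\ref{delta} and the compactness of $[0,\infty]$, it remains to show that
$\Delta_t(u,z)>0$ for all $u$, $z$ and $t$.

Let $\xi_i$ indicate that site $i$ shows the letter $1$. The generator sends
$\xi_1$ to $1-q\xi_1$, and $\xi_d$ to $1+\beta_1\xi_1\cdots\xi_{d-1}-q\xi_d$.
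The first $d-1$ sites evolve independently, and two sites never change
together. So for the chain started at $z$,
\[
\frac{\partial}{\partial t}\Cov(\xi_1,\xi_d)=-2q\Cov(\xi_1,\xi_d)
+\beta_1\Var(\xi_1)\prod_{1<i<d}\E\xi_i\,.
\]
The last term is positive for $t>0$ and has a positive limit. Hence the
covariance is positive for $t\in(0,\infty]$, and so is $\Delta_t(u,z)$.

For $t=0$, note that $\omega(z,y^-)=1$. If $\Delta_0(u,z)=0$, then
$\omega(z,y)=\omega(z,y^+)$ does not depend on $y_1$. Take
$y_2=\dots=y_{d-1}=1$ and $y_d\ne z_d$. Then $\omega(z,y)=1+\beta_{y_d}\rho$,
where $\rho$ is the fraction of orders in which all the other sites show $1$
when site $d$ changes. This fraction is strictly larger for $y_1=1$ than for
$y_1=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{formula}]
At distance $s\le1$ above a leaf we have $g_k\ge s^k/k!$, so each of the $N$
chosen paths contributes at least $1/d!$ to $\int_\Gamma g_{d-1}$. Since
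$F\subset\Gamma\subset F\cup W'$, this integral is of order $N+\int_Fg_{d-1}$.
By Lemma~\ref{skeleton} we need only treat a tree of height at most $1$.

On such a tree write $\kappa_k(p)=\kappa_k(T_p)$ and $\phi_k=e^{-\kappa_k}$.
The functions $\kappa_k$ vanish at the leaves and add over the branches at a
vertex. Let a prime denote the derivative upwards along an edge. Conditioning
on a point of $\Pi$ at the top of $T_p$ gives $\phi_{k+1}'=\phi_k-\phi_{k+1}$.
That is,
\[
\kappa_{k+1}'=1-e^{-D},\qquad D=\kappa_k-\kappa_{k+1}\in[0,\kappa_k]\,.
\]
Hence $D'\ge\kappa_k'-D$. With $\rho=1-\mathrm{depth}\in[0,1]$ we get
$(e^\rho D-\kappa_k)'\ge(e^\rho-1)\kappa_k'\ge0$. The function
$e^\rho D-\kappa_k$ also vanishes at the leaves and adds at vertices, so it is
nonnegative. Thus $\kappa_k/e\le D\le\kappa_k$, and
\[
\kappa_{k+1}(p)=\int_{T_p}(1-e^{-D})\asymp\int_{T_p}\min(1,\kappa_k)\,.
\]
Since $\kappa_1(p)=\int_{T_p}g_0$, induction gives
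$\kappa_k(p)\asymp\int_{T_p}g_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dich}]
Take $d=2$. Fix $U$, $u\notin U$, $z$ and $t\in[0,\infty]$. The rates for which
$\Delta_t(u,z)=0$ are the common zeros of finitely many real analytic functions
on the positive orthant. These functions do not all vanish identically: put the
model of Lemma~\ref{example} on the two sites next to $u$, and let the other
sites evolve independently. Therefore, for each fixed $t$,
\begin{equation}\label{generic}
\Delta_t(u,z)>0\text{ for all $u\notin U$ and all $z$, for almost every model.}
\end{equation}
The case $t=\infty$ shows that $U^*=U$ for almost every model.

(a) For $s=1,2,\dots$ apply Theorem~\ref{local} with $L=m$, $b=s+1$ and
$\alpha=2^{-s}$ to a large enough tree $T_{n_s}$, where $n_1<n_2<\cdots$. We
obtain $v_s$, $t_s$ and $\hat\Delta_s$. Retain a subsequence along which $t_s$
converges to some $t\in[0,\infty]$. This limit depends only on the trees. Let
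\[
\hat U_n=\{u:\hat\Delta_s(u)\le2^{-s}\}\,,
\]
where $s$ is the largest retained index with $n_s\le n$. The rates of any given
model lie in $[1/(s+1),s+1]$ for large $s$. By the Borel--Cantelli lemma,
almost surely $|\hat\Delta_s(u)-\Delta_{t_s}(u,X(v_s))|\le2^{-s}$ for all $u$
and all large $s$. By Lemma~\ref{delta}, $\Delta_{t_s}(u,X(v_s))$ is zero for
$u\in U$. For a model as in \eqref{generic} it is eventually bounded away from
zero for $u\notin U$. So $\hat U_n=U$ for all large $n$.

(b) Suppose that $\P(\hat U_n=J)\to1$ for almost every model with $U=J$. Fix a
sequence $z$. For each $U$, the vector $(r_i(z,\sigma))_{i,\sigma}$ consists of
$m(q-1)$ distinct coordinates of the parameter. By Fubini's theorem, almost
every value of this vector belongs to some model with $U=J$ under which
$\P(\hat U_n=J)\to1$. Hence almost every model with $U\ne J$ has the same rates
at $z$ as one of these. Apply Lemma~\ref{overlap} with $L=m$ and $b$ large. The
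overlap of the two laws is bounded below uniformly in $n$, so
$\liminf_n\P(\hat U_n=J)>0$ under the model with $U\ne J$. For almost every
such model $U^*=U\ne J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with the algorithm of Figure~\ref{alg}. By Lemma~\ref{poisson}(c),
each vertex $v_g$ found in Step 1 is internal. Since it is a lowest one, it is
the root of $T[S_g]$, and subadditivity over its two children gives
$\kappa_d(S_g)<2(M+1)$. The leaves left at the end have $\kappa_d<M+1$. Using
subadditivity again,
\[
G>\frac{\kappa_d(T)}{2(M+1)}-\frac12\,.
\]
Also $\kappa_d(T[S_g])\ge M$, so Step 2 is possible.

Fix $u$. By (A1) and Lemma~\ref{delta}, the quantity estimated by
$\hat\Delta_g(u)$ is $0$ if $u\in U^*$ and at least $\epsilon$ otherwise. The
groups recorded after $S_g$ have no leaf below $v_g$. So, given their data and
$X(v_g)$, group $g$ votes wrongly with probability at most $1/16$. It follows
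that any $k$ specified groups are all wrong with probability at most $16^{-k}$.
At least half of the groups are therefore wrong with probability at most
$2^G16^{-G/2}=2^{-G}\le2e^{-c\kappa_d(T)}$. A union bound over $u$ gives the
upper bound.

For the lower bound take $\epsilon_0$ from Lemma~\ref{example}, and form
$\lfloor m/d\rfloor$ disjoint cells of $d$ consecutive sites. In each cell, toss
a fair coin to choose between the model of that lemma and independent sites
with all rates $1$. Let any remaining sites be independent with rates $1$. By
Lemma~\ref{delta} all the resulting models belong to $\cM$, and $U^*$ determines
the coins.

By Lemma~\ref{overlap}, the best guess of one coin from its cell is wrong with
probability $\rho\ge ce^{-C\kappa_d(T)}$. The pairs formed by a coin and the
data of its cell are independent, so the posterior law of the coins is a
product. The probability of guessing all of them is thus at most
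$(1-\rho)^{\lfloor m/d\rfloor}\le\exp(-\rho m/(2d))$.
\end{proof}

\section{Examples of separated models}\label{secmodels}

Any positive law $\pi$ on a block is stationary for the \emph{heat-bath} rates
$r_i(x,\sigma)=\pi(X_i=\sigma\mid X_k=x_k,\ k\ne i)$.

\begin{proposition}
Consider a block with heat-bath rates and one of the following laws.
\begin{itemize}
\item[(a)] $A=\{0,1\}$ and
$\pi(x)\propto\exp(\sum_ih_ix_i+\sum_{i<j}\Phi_{ij}x_ix_j)$, with arbitrary
fields $h_i$ and couplings $\Phi_{ij}\ge0$.
\item[(b)] $A$ is arbitrary and
$\pi(x)\propto\prod_i\mu_i(x_i)\exp(\beta\sum_{i<j}\Phi_{ij}(x_i,x_j))$. The
laws $\mu_i$ are positive, each $\Phi_{ij}$ is centred in each variable under
$\mu_i$ and $\mu_j$, and $\beta>0$ is small enough in terms of $\mu$ and $\Phi$.
\end{itemize}
Suppose that for every $u$ inside the block there are $i<u<j$ with
$\Phi_{ij}\ne0$. Then the block satisfies {\rm(A1)} with $d=2$ and some
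$\epsilon>0$.
\end{proposition}

\begin{proof}
Constants may now depend on the block, but not on $\beta$. Start the chain at
$z$ and put $\tau=\min(t,1)$. Let $\xi_i$ be the indicator vector of the letter
at site $i$, and let $\Sigma_{ij}=\Cov(\xi_i,\xi_j)$. It suffices to bound
$\|\Sigma_{ij}\|$ below by a positive multiple of $\tau^2$. Indeed this gives
$\Delta_t>0$ for $t\in(0,\infty]$. If $\Delta_0$ were zero, \eqref{small} would
make the entries of $\Sigma_{ij}$ outside row $z_i$ and column $z_j$ of order
$O(t^3)$. So would be the others, since rows and columns sum to zero. Then
(A1) follows from Lemma~\ref{delta} and compactness.

Let $p_i(x)$ be the conditional law of site $i$ given the rest. For $i\ne j$,
\begin{equation}\label{cov}
\Sigma_{ij}'=-2\Sigma_{ij}+\Cov(p_i,\xi_j)+\Cov(\xi_i,p_j)\,.
\end{equation}
Every fixed function of the sequence has variance $O(\tau)$, and every
nonconstant function of one site has variance at least $c\tau$.

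In case (a) the chain is monotone and jumps only between comparable states. By
Harris's theorem \cite{Harris}, increasing functions are then positively
correlated at all times. The probabilities $p_i(x)(1)$ are increasing in $x$,
and so is $p_i(x)(1)-cx_j$ when $\Phi_{ij}>0$ and $c$ is small. Hence
$\Cov(X_i,X_j)'\ge-2\Cov(X_i,X_j)+c\tau$, which integrates to the desired bound.

In case (b), let $D_i=\mathrm{diag}(\mu_i)$ and
$\Phi_{ji}=\Phi_{ij}^{\mathsf T}$. Then
$p_i=\mu_i+\beta\sum_{k\ne i}D_i\Phi_{ik}\xi_k+O(\beta^2)$. Equation
\eqref{cov} first gives $\Sigma_{ij}=O(\beta\tau^2)$ for all $i\ne j$, and then
\[
\Sigma_{ij}'=-2\Sigma_{ij}
+\beta\,(D_i\Phi_{ij}\Sigma_{jj}+\Sigma_{ii}\Phi_{ij}D_j)+O(\beta^2\tau)\,.
\]
Take the Frobenius product with $\Phi_{ij}\neq0$. The first term in the bracket
gives $\sum_\sigma\mu_i(\sigma)\Var\Phi_{ij}(\sigma,X_j)\ge c\tau$, and the
second gives a nonnegative number. For small $\beta$ we obtain
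$\langle\Phi_{ij},\Sigma_{ij}\rangle\ge c\beta\tau^2$.
\end{proof}

The binary Markov blocks simulated in \cite{CL} are of type (a), after
exchanging the two letters at alternate sites where necessary.

\section{Effective sample size of some genealogies}\label{sectrees}

A star with $n$ edges of length $t$ has $\kappa_d\asymp n\min(t,1)^d$. On any
tree with terminal edge lengths $t_e$ we have
$c\sum_e\min(t_e,1)^d\le\kappa_d\le n$. So related sequences are as informative
as independent ones, up to a constant factor, when a fixed fraction of the
terminal edges have lengths bounded below.

The situation changes when a few clades are sampled densely, as in separate
outbreaks of a virus. Take a tree of height at most $1/2$, total length $B$ and
$k$ tips. At each tip attach a star with $n/k$ edges of length $t\le1/2$, where
$nt\ge k$. By Theorem~\ref{formula},
\[
\kappa_1=B+nt\,,\qquad\kappa_2\asymp B+nt^2.
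\]
For $t=n^{-2/3}$ and a fixed backbone, the expected number of substitutions in
every column tends to infinity. Yet the minimax error in Theorem~\ref{main}
stays bounded away from zero.

The orders $d$ differ even along nested trees. Take a path of length $1$ below
the root. For each $s\ge1$, attach $2^{ds}$ edges of length $2^{-s}$ at distance
$2^{-s}$ from its lower end. As the leaves are added, $\kappa_d\to\infty$ while
$\kappa_{d+1}\le1+C\sum_s2^{-s}$.

As a last illustration of Theorem~\ref{formula}, consider Kingman's coalescent
\cite{Kingman}. The times $E_r$ spent with $r$ lineages, $2\leq r\leq n$, are
independent and exponential with rates $\binom r2$. Going down from the root,
a uniformly chosen lineage splits at each step, independently of these times.
Write $\log^{(d)}$ for the $d$-fold iterated logarithm.

\begin{proposition}
For each $d$, the coalescent tree with $n$ leaves satisfies
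$\kappa_d\asymp\log^{(d)}n$ with probability tending to one.
\end{proposition}

\begin{proof}
Let $T^k$ be the part of the tree with at most $k$ lineages. Its length is
$\sum_{r\le k}rE_r=2\log k+O_\P(1)$. The rest has height $h_k=\sum_{r>k}E_r$,
with mean at most $2/k$. Since $T\setminus\Gamma\subset T^k$ unless $h_k>1$, we
have $\ell(T\setminus\Gamma)=O_\P(1)$. So it suffices to study
$I_d=\int_Tg_{d-1}$.

We have $I_1=2\log n+O_\P(1)$. Bounding $g_d(p)$ by $1$ on $T^k$ and by
$\int_{T_p}g_{d-1}$ elsewhere gives $I_{d+1}\le\ell(T^k)+h_kI_d$. The choice
$k=\lceil\log^{(d)}n\rceil$ proves the upper bound by induction.

For the lower bound, fix one of the lineages present when there are $k$. The
fraction of the later lineages that descend from it follows a P\'olya urn,
which we continue indefinitely. It is a martingale with a
$\mathrm{Beta}(1,k-1)$ limit. If it ever falls below $k^{-3}$, the limit is at
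most $2k^{-3}$ with conditional probability at least $1/2$. So it does so with
probability at most $4k^{-2}$, and all $k$ fractions stay at least $k^{-3}$
with probability at least $1-4/k$.

Put $n_1=n$ and $n_{i+1}=\lfloor(\log n_i)^{1/3}\rfloor$. With probability
tending to one, for each $i<d$, every point of $T^{n_{i+1}}$ has below it a
part of $T^{n_i}$ of length at least $n_{i+1}^{-3}\log n_i\ge1$. By induction
$g_i=1$ on $T^{n_{i+1}}$. Hence $I_d\ge\ell(T^{n_d})\asymp\log^{(d)}n$.
\end{proof}

Two questions are left open. We have not determined how the constants in
Theorem~\ref{main} depend on $\epsilon$ and $L$. Nor do we know for which trees
the exponent $\kappa_d(T)$ can be attained when the tree must be inferred from
the same alignment.

\end{document}
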